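# A Short Proof of Prior-Free Welfare Extraction from Mean-Based Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one item in each of $T$ rounds to a buyer who runs a mean-based learning algorithm, and an adaptive adversary picks the buyer's values in $[0,1]$. Deng, Schneider and Sivan [2019] proved that a non-adaptive mechanism with $O(\ln(1/\varepsilon)/\varepsilon^3)$ options can collect the buyer's total value, up to a loss of $O(\varepsilon T)$.

We give a short proof of this theorem. All our options follow one ascending price schedule, started at different times, and the analysis compares each option with one that started slightly earlier. The proof needs only $\lceil 1/\varepsilon\rceil^2+1$ options. A separate argument shows that this number is optimal, up to a constant factor, for mechanisms that must work against every mean-based buyer.

## 1 Introduction

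Many standard learning algorithms choose an action by its cumulative past reward. A buyer who bids with such a *mean-based* algorithm may keep choosing an option after it has stopped being a bargain. Braverman et al. [2018] used this to extract almost the full welfare when values are independent and identically distributed. The main theorem of Deng et al. [2019] (their Theorem 6) removes the distributional assumption.

Their proof uses a two-index family of options. Each option passes through five sessions, whose lengths are tuned with harmonic numbers. One case analysis shows that, for values on a grid, the intended option beats all its rivals. A second case analysis handles values between grid points.

The seller, however, does not need to know which option the buyer will choose. It is enough that she avoids options priced well below her value, and *one* better option suffices to rule out each of them. We arrange for every option to be a delayed copy of its predecessor. The predecessor's lead is then exactly its own reward over the length of the delay, and this is large whenever the price is well below the buyer's value.

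**Upper bound for adversarial values:** With $\lceil1/\varepsilon\rceil^2+1$ options, a non-adaptive seller collects the welfare up to a loss of $2\varepsilon T+o(T)$ (Theorem 4). Section 3.2 contains the entire proof, which treats all values in $[0,1]$ at once and uses no outside result. For values in $\{1,\dots,H\}$, the same construction lowers the option count of Deng et al. [2019, Theorem 4] from $O(H^3\ln H/\varepsilon)$ to $O(H^2/\varepsilon)$ (Theorem 5).

**Lower bound for adversarial values:** A non-adaptive mechanism that loses at most $\varepsilon T$ against every mean-based buyer needs $\Omega(1/\varepsilon^2)$ options (Theorem 6). The upper bounds do not depend on this result.

### 1.1 Related Work

Mean-based buyers were introduced by Braverman et al. [2018], as was the idea of making an option cheap at first and expensive later. The prior-free model and the theorem that we reprove are due to Deng et al. [2019]. They also proved a lower bound of $\Omega(1/\varepsilon)$ options, which holds already for values from an unknown distribution.

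The construction closest to ours is the auction of Cai et al. [2023, Definition 5] for several buyers with i.i.d. values. Each of its options is first dormant, then serves the possible values in increasing order, one per phase, and finally retires at a high price. They observe that an option's cumulative reward grows over the phases in which it serves values below the buyer's, and falls over those in which it serves higher ones. With a single buyer, the option serving value $w$ costs $0$ in the first half of a phase and $2w$ in the second. That auction is therefore not prior-free, since an adversary can place the high values in the free halves.

Our mechanism has the same rotation of options. It is essentially their single-buyer auction on a uniform grid, with the two prices replaced by their average. Their analysis computes the cumulative rewards, identifies the option played by each value, and subtracts the buyer's utility from the welfare. What we add is the flat price and the delay comparison of Lemma 3. Together these replace those steps and bound the payment in each individual round, as adversarial values require.

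## 2 Model and Preliminaries

We use the model of Deng et al. [2019]. At the start of round $t\in\{1,\dots,T\}$, the buyer learns her value $v_t\in\mathcal V\subseteq[0,1]$. An adversary chooses $v_t$ and may base the choice on the history.

**Definition 1.** *The welfare is $\mathsf{Val}=\sum_{t=1}^T v_t$. The revenue $\mathsf{Rev}$ is the sum of the buyer's payments.*

Both quantities may be random, so we compare their expectations.

### 2.1 Mechanism format

An *option-based mechanism* has $K$ options, and the buyer plays one of them in each round. In round $t$, option $j$ gives her the item with probability $a_{j,t}$ and charges $p_{j,t}\in[0,1]$. One option is the *null option*, which never allocates or charges. The mechanism is *non-adaptive* if all the numbers $a_{j,t}$ and $p_{j,t}$ are fixed before round 1.

### 2.2 Mean-based learner

For value $v$, the reward of option $j$ in round $s$ is $v\,a_{j,s}-p_{j,s}$, and its cumulative reward is
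$$\sigma_{j,t}(v)=\sum_{s=1}^t\big(v\,a_{j,s}-p_{j,s}\big).$$
As in Deng et al. [2019, Definition 2], the sum runs over all rounds up to $t$, whatever values occurred in them.

**Definition 2** (Mean-based strategy)**.** *Option $j$ trails in round $t$ if $\sigma_{j,t}(v_t)<\sigma_{i,t}(v_t)-\gamma T$ for some option $i$. A strategy is $\gamma$-mean-based if, in every round, it plays each trailing option with probability at most $\gamma$. It is mean-based if this holds with $\gamma=o(1)$ as $T\to\infty$.*

We assume nothing else about the buyer. In particular, her feedback may be bandit or full-information.

## 3 Option-based Mechanisms

### 3.1 Warm-up: A Continuum of Options

This subsection is only motivation. Imagine that a new option opens at every instant. Once open, it always allocates the item, and its price rises linearly from $0$ to $1$ over $L$ rounds. After round $L$, every price $x\in[0,1]$ is on offer. The option whose price has just reached $x$ has cumulative reward
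$$L\int_0^x (v-y)\,dy=\frac L2\big(v^2-(v-x)^2\big).$$
Up to the factor $L$, this is the payoff from reporting $x$ in the mechanism of Becker et al. [1964] with a uniformly random price. It is largest at $x=v$. So the option with the best record is the one that now charges the buyer exactly her value, and the seller gives up only the first $L$ rounds.

### 3.2 Full Welfare for $\mathcal V\subseteq[0,1]$

Fix a price step $\delta\in(0,1]$ and a positive integer $N$. Put $B=\lceil T/N\rceil$ and $m=\lceil1/\delta\rceil$. Cut time into blocks of $B$ rounds, so that round $t$ lies in block $b=\lceil t/B\rceil\le N$. There are $N+1$ options, and option $j$ opens in block $j$ (Table 1). Option $N+1$ never opens, so it is the null option.

| State | Blocks | Allocation probability | Price |
|---|---|---|---|
| closed | $b<j$ | $0$ | $0$ |
| open | $b\ge j$ | $1$ | $\min\{(b-j)\delta,\ 1\}$ |

Table 1: Option $j$ in block $b$.

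**Lemma 3.** *Let $t>mB$ and $v\in[0,1]$, and let $j$ be an option with $\Delta:=v-p_{j,t}-\delta>0$. Then $j\neq1$, and some option $i$ satisfies $\sigma_{i,t}(v)-\sigma_{j,t}(v)\ge B\Delta$.*

*Proof.* Round $t$ lies in a block $b\ge m+1\ge2$. Option 1 has price $1$ in this block, so $j\ne1$.

Suppose that $j$ is open, and take $i=j-1$. Option $j$ is option $i$ delayed by $B$ rounds, so
$$\sigma_{i,t}(v)-\sigma_{j,t}(v)=\sigma_{i,t}(v)-\sigma_{i,t-B}(v).$$
The right side is the reward of option $i$ over rounds $t-B+1,\dots,t$. In each of these rounds, option $i$ is open at a price of at most $p_{i,t}\le p_{j,t}+\delta$, so it earns at least $\Delta$.

Suppose that $j$ is closed, and take $i=b-1$. Here $\sigma_{j,t}(v)=0$ and $\Delta=v-\delta$. Option $i$ has been open for at least $B$ rounds and has never charged more than $\delta$, so $\sigma_{i,t}(v)\ge B\Delta$. $\square$

We now count the revenue. In a round $t>mB$, call an option *cheap* if its price is below $v_t-\delta-\gamma N$. A cheap option has $B\Delta>\gamma NB\ge\gamma T$, so it trails by Lemma 3. At most $N$ options are cheap, so a $\gamma$-mean-based buyer plays a cheap option with probability at most $\gamma N$.

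If she does, her payment falls short of $v_t$ by at most $1$. Otherwise it falls short by at most $\delta+\gamma N$. Each of the first $mB$ rounds loses at most $1$. Summing over the rounds gives
$$\mathbb E[\mathsf{Val}-\mathsf{Rev}]\le mB+(\delta+2\gamma N)\,T. \tag{1}$$
Lemma 3 holds for every $v$ and does not involve the history, so (1) holds against an adaptive adversary.

Finally, take $\delta=1/\lceil1/\varepsilon\rceil$ and $N=\lceil1/\varepsilon\rceil^2$. Then $\delta\le\varepsilon$, $m=\lceil1/\varepsilon\rceil$, and $mB\le T/m+m\le\varepsilon T+m$. The right side of (1) is at most $2\varepsilon T+2\gamma NT+m$, which is $2\varepsilon T+o(T)$. This proves the main theorem of Deng et al. [2019], with fewer options.

**Theorem 4.** *For every constant $\varepsilon>0$, there is a non-adaptive option-based mechanism with $\lceil1/\varepsilon\rceil^2+1$ options such that, for every mean-based buyer and every adaptive choice of values in $[0,1]$,*
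$$\mathbb E[\mathsf{Rev}]\ge\mathbb E[\mathsf{Val}]-2\varepsilon T-o(T).$$

The mechanism depends only on $\varepsilon$ and $T$. Unlike the original construction, it never charges the buyer without giving her the item.

### 3.3 Full Welfare for $\mathcal V=\{1,\dots,H\}$

When the values lie on a known grid, we place one price just below each of them. Here prices may range over $[0,H]$, and we divide values and prices by $H$. Let $0<\varepsilon\le1$, and use Table 1 with $\delta=1/(H+\varepsilon)$ and $N=\lceil H^2/\varepsilon\rceil$. A value $v=k/H$ with $1\le k\le H$ satisfies
$$\frac{\varepsilon}{2H^2}\le v-k\delta\le\frac{\varepsilon}{H}.$$

A price below $k\delta$ is at most $(k-1)\delta\le v-\delta-\varepsilon/(2H^2)$. An option with such a price is cheap once $T$ is large enough that $\gamma N<\varepsilon/(2H^2)$. Hence, in each round $t>mB$, the buyer pays at least $v_t-\varepsilon/H$ with probability at least $1-\gamma N$.

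Since $m=H+1$, the first $mB$ rounds lose at most $2\varepsilon T/H+H+1$. The total expected loss is therefore at most $3\varepsilon T/H+o(T)$. Multiplying back by $H$ gives the following.

**Theorem 5.** *For constants $H$ and $0<\varepsilon\le1$, there is a non-adaptive option-based mechanism with $\lceil H^2/\varepsilon\rceil+1$ options such that $\mathbb E[\mathsf{Rev}]\ge\mathbb E[\mathsf{Val}]-3\varepsilon T-o(T)$ for every mean-based buyer and every adaptive choice of values in $\{1,\dots,H\}$.*

### 3.4 A Matching Lower Bound

We return to values in $[0,1]$. The mechanism of Theorem 4 offers about $1/\varepsilon$ different prices at a time, and each option reaches price $1$ after about $\varepsilon T$ rounds. The next proof shows that both features are essentially forced. Its last step adapts the comparison of a low and a high value from Deng et al. [2019, Theorem 7].

**Theorem 6.** *Let $0<\varepsilon\le1/16$. There is a finite set $\mathcal V\subseteq[0,1]$, depending only on $\varepsilon$, with the following property. If a non-adaptive mechanism with $K$ options earns expected revenue at least $\mathsf{Val}-\varepsilon T$ from every mean-based buyer on every sequence in $\mathcal V^T$, then $K\ge1/(96\varepsilon^2)$.*

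*Proof.* Let $G$ consist of the points $\frac14,\ \frac14+3\varepsilon,\ \frac14+6\varepsilon,\dots$ that lie in $[\frac14,\frac12]$, so that $|G|\ge1/(12\varepsilon)$. Put $\mathcal V=G\cup\{0,1\}$.

Consider the buyer who, with value $v$ in round $t$, plays the first option that attains $U_t(v)=\max_j\sigma_{j,t}(v)$. The mechanism is fixed in advance, so this rule depends only on $t$ and $v$. It satisfies Definition 2 with $\gamma=0$. Write $a_t(v)$ and $p_t(v)$ for her allocation and payment. The null option gives $U_t(v)\ge0$, and in particular $p_t(0)=0$.

Let $d_t=\max_{v\in\mathcal V}(v-p_t(v))\ge0$. The adversary can pick a maximizing value in every round, so $\sum_t d_t\le\varepsilon T$. We also have $U_t(v)-U_{t-1}(v)\le v\,a_t(v)-p_t(v)$, because the option she plays had cumulative reward at most $U_{t-1}(v)$ one round earlier. (This is the be-the-leader argument; see Kalai and Vempala [2005].) Thus, for all $v\in\mathcal V$ and all $t$,
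$$0\le U_t(v)\le\sum_{s\le t}\big(v\,a_s(v)-p_s(v)\big)\le\sum_{s\le t}d_s\le\varepsilon T. \tag{2}$$

For $v\in G$, define
$$e_t(v)=\big[d_t-v+p_t(v)\big]+\big[v\,(1-a_t(v))\big].$$
Both brackets are nonnegative, and $\sum_t e_t(v)\le\varepsilon T$ by (2). Call the pair $(v,t)$ *good* if $e_t(v)\le2\varepsilon$. Each $v\in G$ is in at least $T/2$ good pairs, so there are at least $T/(24\varepsilon)$ good pairs in total. Every good pair satisfies
$$a_t(v)\ge1-8\varepsilon\ge\tfrac12\qquad\text{and}\qquad v-d_t\le p_t(v)\le v-d_t+2\varepsilon .$$
Points of $G$ are at least $3\varepsilon$ apart. Hence distinct good pairs in the same round have different prices, and so use different options.

Fix an option $j$ that is used by some good pair, and let $(v,t)$ be the latest such pair. Since $v\le\frac12$ and $\sigma_{j,t}(v)=U_t(v)\ge0$, inequality (2) gives
$$\frac12\sum_{s\le t}a_{j,s}\le(1-v)\sum_{s\le t}a_{j,s}=\sigma_{j,t}(1)-\sigma_{j,t}(v)\le U_t(1)\le\varepsilon T.$$
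The good pairs that use $j$ lie in distinct rounds $s\le t$, each with $a_{j,s}\ge\frac12$. There are therefore at most $4\varepsilon T$ of them. It follows that $4\varepsilon TK\ge T/(24\varepsilon)$. $\square$

This proof uses one particular buyer and values that vary with time. It does not replace the $\Omega(1/\varepsilon)$ bound of Deng et al. [2019], which applies to any no-regret mean-based buyer and to stochastic values.

## 4 Conclusion

Delayed copies of one ascending price schedule extract almost all the welfare from a mean-based buyer, and a comparison between neighboring copies proves it. Against adversarial values and arbitrary mean-based buyers, a non-adaptive seller needs $\Theta(1/\varepsilon^2)$ options to lose only $O(\varepsilon T)$. For values drawn from an unknown fixed distribution, our results leave the option count between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$.
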